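# Near-Optimal Receding Horizon Control with Locally Sensed Markov Penalties and Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite deterministic transition system that must satisfy a Linear Temporal Logic formula while minimizing the expected average penalty per surveillance cycle. The penalties follow independent Markov chains, one per state, which are sensed exactly but only near the current state. We give a randomized algorithm that constructs a receding horizon strategy. The strategy always satisfies the formula, and with probability at least $2/3$ it is within a factor $1+\varepsilon$ of the optimum over all strategies that use sensing. Let $N$ be the size of the instance, including a deterministic automaton for the formula. Fix the number of values of a chain, its mixing time, and a positive lower bound on the expected penalty of a step. On systems of bounded out-degree, the running time is then polynomial in $N$ and $1/\varepsilon$ for every visibility range. On arbitrary systems it is $N^{O(\log\log N)}$ for fixed $\varepsilon$. Under randomized Gap-ETH, an exponent of this order is necessary to estimate the optimum within a small constant factor.

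## I. Introduction

Linear Temporal Logic (LTL) is a standard language for the missions of autonomous systems. For a finite model, automata-theoretic methods produce a strategy that satisfies a given formula [3]. Usually many strategies do, and one wants the cheapest. In persistent surveillance, the cost depends on conditions such as congestion or danger, which change over time and can be measured only nearby.

Svoreňová, Černá and Belta [1] formulated this problem for a deterministic transition system with a random, locally sensed penalty in every state. Their objective is the expected average penalty per surveillance cycle. They proposed an offline strategy that ignores the sensor and an online strategy that improves it locally. Their journal paper [2] treats general Markov penalties. It proves the offline strategy optimal among strategies that ignore the sensor, and states that optimality cannot be guaranteed for the sensing strategies. The obstacle is that sensing gives a partially observable Markov decision process (POMDP) with exponentially many hidden states, in which even one sensor reading can have exponentially many values.

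Here we solve the sensing problem to any prescribed accuracy. Suppose the chains are independent, have at most $d$ values and mix in time $\tau$, and every step has expected penalty at least $c>0$. Let $\Delta$ be the out-degree of the system. We show that a receding horizon strategy with horizon

$$K=O\Big(\tau d\,\log\frac{\tau d\log\Delta}{c\varepsilon}\Big)$$

and a precomputed terminal cost is within a factor $1+\varepsilon$ of the optimum. The horizon does not depend on the number of states, the visibility range or the formula. A randomized algorithm constructs the strategy in time $N^{O(1)}\Delta^{O(K)}$ (Theorem 1). For fixed $d$, $c$ and $\tau$, this and two refinements give the following bounds.

| Setting | Running time |
|---|---|
| Bounded out-degree, any visibility range | polynomial in $N$ and $1/\varepsilon$ |
| Any system, fixed $\varepsilon$ | $N^{O(\tau\log\log N)}$ |
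| Any system, $\varepsilon=1/N$ | $N^{O(\tau\log N)}$ |
| Any system, all states visible, fixed $\varepsilon$ | polynomial in $N$ |
| Any system, penalties of [1] with fixed rate and probabilities bounded away from $0$ | $N^{O(\log(2/\varepsilon))}$ |

Under randomized Gap-ETH, the exponents in the second row (for small $\varepsilon$) and the third row are optimal for estimating the value, up to a constant factor independent of $\tau$ (Theorem 2). Under that hypothesis, local sensing is therefore harder to exploit than global sensing.

Besides [1], [2], the closest work in temporal logic control treats known costs [4], locally collected rewards [5], [6], and fully observed Markov decision processes [7]. For general POMDPs, even approximating the average cost is undecidable [8]. Approximation results are known under filter stability [9], [10], for revealing POMDPs [11], and for metrical task systems with Markov requests [12]. They work with the hidden states or the observations explicitly, which is exponential in our model. The same holds for the truncated "last value and age" representation of restless Markov bandits [13]. Constant-factor approximations are known for special restless bandits [14].

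We use several existing ideas:

- Coalescing random maps come from Propp and Wilson [15], and their reconstruction from an observed trajectory from Fill et al. [16].
- Bounding a selection effect by the information used to select appears in [17].
- Sampled look-ahead is due to Kearns, Mansour and Ng [18]. Pla et al. [19] combine a shared dictionary of samples with an offline table for planning with a fixed transition look-ahead.
- Our estimator adapts the multilevel recursion of Beck et al. [20], which builds on [21].
- As in [1], which follows [22], the strategy is played in rounds of two phases.

The main new ingredient is Proposition 2. It shows that an optimal strategy rarely visits a state whose penalty still depends on the distant past, however many states it can choose from.

Sec. II fixes notation and Sec. III states the problem. Sec. IV presents the algorithm and Sec. V the lower bound. Sec. VI discusses the assumptions, and Sec. VII treats the penalty model of [1].

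## II. Preliminaries

**Definition 1.** A *weighted deterministic transition system* (TS) is a tuple $\mathcal T=(S,T,AP,L,w)$ with an initial state $s_{init}$. Here $S$ is a finite set of states, $T\subseteq S\times S$ gives every state a successor, $L\colon S\to2^{AP}$ labels states with atomic propositions, and $w$ gives each transition a positive integer duration.

A run $s_0s_1\ldots$ reaches $s_j$ at time $t_j=\sum_{i<j}w(s_i,s_{i+1})$. We write $\Delta\ge2$ for a bound on the number of successors of a state.

We use the usual semantics of LTL, with $\mathbf G$ for "always" and $\mathbf F$ for "eventually". Every formula has an equivalent deterministic Rabin automaton [3]. Such an automaton has pairs $(E_i,F_i)$ of state sets. It accepts if, for some $i$, it visits $E_i$ finitely often and $F_i$ infinitely often. We need determinism because the right move of a nondeterministic automaton could depend on penalties not yet sensed.

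**Definition 2.** The *product* $\mathcal P$ is the reachable part of the synchronous composition of $\mathcal T$ with the automaton, and $n$ is its number of states. For a pair $(E_i,F_i)$, delete the states whose automaton component is in $E_i$. A strongly connected component of the rest is an *accepting component* if it has a transition and a state with automaton component in $F_i$. Such states are its *accepting states*.

Runs of $\mathcal T$ from $s_{init}$ correspond bijectively to runs of $\mathcal P$ from its initial state. Every accepting run eventually stays in one accepting component. A product state inherits all attributes of its TS state.

We write $\mathrm{KL}$ for relative entropy in nats. We use its chain rule, the data processing inequality, and the variational inequality

$$\mathbb E_P f\le \mathrm{KL}(P\|Q)+\ln \mathbb E_Q e^f.\tag{1}$$

## III. Problem Formulation

Every $s\in S$ carries an irreducible Markov chain $X_s(t)$, $t=0,1,\ldots$, on a set $D_s$ of at most $d$ values, where $d\geq 2$. Its transition matrix is $P_s$ and its stationary law is $\mu_s$. Put $\mu=\prod_s\mu_s$. The chains evolve independently of each other and of the run. The law of $X(0)$ is arbitrary.

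Given functions $g_s\colon D_s\to[0,1]$, step $j$ incurs the *penalty* $g_j=g_{s_j}(X_{s_j}(t_j))$. We assume that an integer $\tau$ and a number $c>0$ are given such that, for all $s,x,y$,

$$P_s^\tau(x,y)\ge\tfrac12\mu_s(y),\qquad \sum_{x'}P_s(x,x')g_s(x')\ge c.\tag{2}$$

Thus $\tau$ bounds the mixing time in separation distance. Every ergodic finite chain has such a $\tau$. The first inequality iterates to $P_s^{i\tau}(x,y)\ge(1-2^{-i})\mu_s(y)$.

At step $j$ the system senses $X_s(t_j)$ for all $s\in\mathrm{Vis}(s_j)$. In [1], $\mathrm{Vis}(s)$ is the set of states reachable from $s$ within a *visibility range* of $v$ time units. Our algorithm allows any sets with $s\in\mathrm{Vis}(s)$. A *strategy* chooses the next state, possibly at random, from the run so far and everything it has sensed.

The specification is $\phi=\varphi\wedge\mathbf{GF}\pi_{sur}$, and we assume that some run satisfies it. Each visit to a *surveillance state*, one labeled $\pi_{sur}$, completes a surveillance cycle. Let $\sharp_k$ be the number of cycles in the first $k$ steps, counting an unfinished last cycle. Following [1], the average penalty per cycle of a strategy $C$ is

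$$V(C)=\limsup_{k\to\infty}\mathbb E\Big[\frac{g_0+\dots+g_k}{\sharp_k}\Big].$$

Let $V^*$ be the infimum of $V(C)$ over all strategies that satisfy $\phi$ almost surely.

**Problem 1.** Given $\varepsilon\in(0,1)$, find a strategy $C$ that satisfies $\phi$ and a number $\widehat V$ with $V^*\le V(C)\le\widehat V\le(1+\varepsilon)V^*$.

The size $N$ is the length of a description of the TS, the chains, the visibility sets and the automaton. Weights are written in unary and other numbers as binary rationals. A draw from an explicit rational distribution counts as a polynomial-time operation.

A cycle through an accepting state of an accepting component contains a surveillance state, because repeating it forever satisfies $\phi$. Together with (2), this gives $c\le V^*\le n$.

## IV. Solution

We first replace the average by a finite-horizon cost. We then bound each penalty by a quantity that depends only on the last $K$ steps and on independent random inputs. The offline phase approximately solves the resulting problem. The online phase produces its inputs from the sensor readings.

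Put $\delta=c\varepsilon/20$. Let $h$ be the least positive multiple of $2\tau$ such that

$$K=2h,\qquad \eta=2d\,e^{-h/(8d\tau)}\qquad\text{satisfy}\qquad \eta K^2(1+\ln\Delta)\le\delta.\tag{3}$$

Then $K=O\big(\tau d\log(\tau d\log\Delta/\delta)\big)$, and $K\ge\max\{\tau,\ln(1/\delta)\}$. Let $H$ be the least positive integer such that

$$H\ge\max_x\ln\frac1{\mu(x)},\qquad \delta H\ge K+R+4n+3,\qquad\text{where } R=\tau\lceil\log_2(|S|H)\rceil.\tag{4}$$

The number $H$ is polynomial in $N$, $K$ and $1/\delta$.

### A. Probability measure

For $s\in S$ and $t\ge1$, let $\xi_{s,t}\colon D_s\to D_s$ be a random map with $\xi_{s,t}(x)\sim P_s(x,\cdot)$. All entries of all maps are independent. We realize the chains as $X_s(t)=\xi_{s,t}(X_s(t-1))$.

We say that $s$ *coalesces* on $(t,t']$ if $\xi_{s,t'}\circ\dots\circ\xi_{s,t+1}$ is constant. It then coalesces on every larger interval.

**Lemma 1.** If $X_s(t)\sim\mu_s$, then for every $y$,
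$$\Pr\big(s\text{ does not coalesce on }(t,t+h]\ \big|\ X_s(t+h)=y\big)\le\eta.$$
The same bound holds without the conditioning.

*Proof.* Let $i=h/(2\tau)$. Two values moved by the maps behave as independent copies of the chain until they meet. By (2), they meet within $\tau$ time units with probability at least $\sum_y\mu_s(y)^2/4\ge1/(4d)$. Hence $s$ coalesces on the first half of the interval with probability at least $1-de^{-i/(4d)}$.

Whatever happens in the first half, the chain ends at $y$ with probability at least $(1-2^{-i})\mu_s(y)$. The conditional probability of failure is therefore at most $de^{-i/(4d)}+2^{-i}\le\eta$. Averaging over $y$ gives the last claim. ∎

Let $A_j=u_0\ldots u_j$ be the run in $\mathcal P$ up to step $j$. Let $e_s(j)$ be the last time at which $s$ was sensed in steps $0,\ldots,j$, or $0$ if there is none. This time is a function of $A_j$. We repeatedly use the following fact.

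**(F)** For a fixed finite run $a$ of $j+1$ steps, the event $A_{j+1}=a$ depends only on $X(0)$, the coins of the strategy, and the maps $\xi_{s,t}$ with $t\le e_s(j)$. All other maps are independent of these variables.

### B. Reduction to a finite horizon

Let $\chi$ be the indicator of surveillance states. Take an accepting component $\mathcal U$, a state $u$ of $\mathcal U$, a number $\lambda>0$ and a vector $x\in\prod_s D_s$. Define

$$J(\mathcal U,u,\lambda,x)=\min\ \mathbb E\sum_{j=1}^H\big(g_j-\lambda\chi(u_j)\big),$$

where $X(0)=x$ and the minimum is over strategies that start in $u$ and stay in $\mathcal U$.

**Proposition 1.** If $\lambda>V^*$, then $J(\mathcal U,u,\lambda,x)<0$ for some $\mathcal U,u,x$.

*Proof.* Suppose that all these values are nonnegative, and let $C$ satisfy $\phi$ almost surely. Cut its run into blocks of $H$ steps. For a fixed $\mathcal U$, let $Z_i$ be the sum of $g_j-\lambda\chi(u_j)$ over block $i$ if the block starts and stays in $\mathcal U$. Otherwise let $Z_i=H$.

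Condition on the entire past at the start of the block, including the unsensed values. If the block starts in $\mathcal U$, then $Z_i$ is at least the cost of the strategy that imitates $C$ until $C$ would leave $\mathcal U$, and then continues inside $\mathcal U$. So the conditional mean of $Z_i$ is always nonnegative. By the strong law for bounded martingale differences, the averages of the $Z_i$ have nonnegative lower limit almost surely.

The run eventually stays in one of finitely many components. With $G_k=g_0+\dots+g_k$, we obtain $\liminf(G_k-\lambda\sharp_k)/k\ge0$ almost surely. The same strong law and (2) give $\liminf G_k/k\ge c$. Hence $\liminf G_k/\sharp_k\ge\lambda$, and Fatou's lemma yields $V(C)\ge\lambda$. As $C$ was arbitrary, this contradicts $\lambda>V^*$. ∎

Let $Y_j=(X_s(e_s(j)))_{s\in S}$ be the vector of last known values. By (F), the pairs $(A_j,Y_j)$ are the states of a finite Markov decision process. The minimum defining $J$ is therefore attained by a *Markov strategy*, one in which $u_{j+1}$ is a function of $(A_j,Y_j)$.

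Call a step $j\in\{K,\ldots,H\}$ *unresolved* if the state visited at step $j$ does not coalesce on $(t_j-K,t_j]$. Lemma 1 alone does not make such steps rare. The number of states may far exceed $1/\eta$, and the strategy chooses where to go after looking. A Markov strategy, however, overwrites its old readings. It can retain them only through its own run, which records at most $\ln\Delta$ nats per step. The next proof makes this precise.

**Proposition 2.** For every Markov strategy and every fixed $X(0)=x$, the expected number of unresolved steps is at most $\delta H$.

*Proof.* Define
$$I_j=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_j\mid A_j)\,\big\|\,\mu\big)\ge0.$$
By (4), $I_0=\ln(1/\mu(x))\le H$.

*Step 1: cutting the interval.* Fix $k\in\{1,\ldots,H\}$ and $b\in\{1,\ldots,h\}$. Put $m=\max\{k-K,0\}$ and $\theta=t_k-b$. If $\theta\ge h$, let
$$U=\{s\in\mathrm{Vis}(u_k): e_s(k-1)\le\theta\},$$
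and otherwise let $U=\emptyset$. Put $\tilde e_s=\theta$ for $s\in U$ and $\tilde e_s=e_s(k-1)$ for $s\notin U$. These objects are functions of $A_k$, and
$$e_s(m)\le e_s(k-1)\le\tilde e_s\le e_s(k).$$
For $s\in U$ we also have $e_s(m)\le t_m\le\theta-h$.

For $s\in U$, let $\mathcal B_s$ and $\mathcal B'_s$ be the events that $s$ fails to coalesce on $(\theta-h,\theta]$ and on $(\theta,\theta+h]$, respectively. If some step $j\le H$ visits a state of $U$ at time $\theta+h$, call that state $s^*$. Let $\mathcal E_{k,b}$ be the event that $s^*$ exists and both $\mathcal B_{s^*}$ and $\mathcal B'_{s^*}$ occur.

Suppose step $j$ is unresolved and visits $s$. Let $k$ be the first step after time $t_j-h$ at which $s$ is sensed, and let $b=t_k-(t_j-h)$. Then $\mathcal E_{k,b}$ occurs, and $(k,b)$ determines $j$. It suffices to bound $\sum_{k,b}\Pr(\mathcal E_{k,b})$.

*Step 2: information about the overwritten past.* Let $Z$ consist of $Y_m$ and all maps $\xi_{s,t}$ with $e_s(m)<t\le\tilde e_s$. Let $\tilde Y=(X_s(\tilde e_s))_s$. Given $A_k$, both $\tilde Y$ and the events $\mathcal B_s$ are determined by $Z$.

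For a fixed run $a$ of $k$ steps, let $\mathbb Q_a$ be the law of $Z$ under which $Y_m\sim\mu$ and the maps are independent of $Y_m$ with their original joint law. Under $\mathbb Q_a$, different states are independent and $\tilde Y\sim\mu$.

Let $a'$ be the $m$-step prefix of $a$, and let $z$ have first component $y$. By (F),
$$\Pr(A_k=a,\,Z=z)\le\Pr(A_m=a',\,Y_m=y)\,\frac{\mathbb Q_a(z)}{\mu(y)}.$$
Divide by $\Pr(A_k=a)\mathbb Q_a(z)$, take logarithms, and average. The entropy of $A_k$ given $A_m$ is at most $K\ln\Delta$, so
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z\mid A_k)\,\big\|\,\mathbb Q_{A_k}\big)\le I_m+K\ln\Delta.$$

Given $A_k$, fact (F) shows that $Y_k$ arises from $\tilde Y$ through the kernel $\prod_sP_s^{e_s(k)-\tilde e_s}$, which preserves $\mu$. By data processing, $\mathbb E\,\mathrm{KL}(\mathrm{law}(\tilde Y\mid A_k)\|\mu)\ge I_k$. Define
$$\kappa=\mathrm{KL}\big(\mathrm{law}(Z\mid A_k,\tilde Y)\,\big\|\,\mathbb Q_{A_k}(\,\cdot\mid\tilde Y)\big).$$
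The chain rule now gives
$$\mathbb E\kappa\le I_m-I_k+K\ln\Delta.\tag{5}$$

*Step 3: few states can be singled out.* For $s\in U$, let $\alpha_s=\Pr(\mathcal B_s\mid A_k,\tilde Y)$. Under $\mathbb Q_{A_k}(\cdot\mid\tilde Y)$, the events $\mathcal B_s$ are independent, and each has probability at most $\eta$ by Lemma 1. Apply (1) to the sum of the indicators of those $\mathcal B_s$ with $\alpha_s>2\eta$. Since $\ln(1+(e-1)\eta)\le2\eta$, we get
$$\sum_{s\in U}(\alpha_s-2\eta)_+\le\kappa.\tag{6}$$

*Step 4: those states coalesce afterwards.* Condition on $(A_k,\tilde Y)$. By (F), the maps $\xi_{s,t}$ with $t>\tilde e_s$ keep their original law and are independent of $Z$. Together with $(A_k,\tilde Y)$, they determine $Y_k$ and the events $\mathcal B'_s$. Because the strategy is Markov, they also determine the rest of the run, and hence $s^*$.

So $s^*$ and the events $\mathcal B'_s$ are jointly conditionally independent of the events $\mathcal B_s$. Each $\mathcal B'_s$ has conditional probability at most $\eta$. Reading terms with undefined $s^*$ as zero and using (6), we obtain
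$$\Pr(\mathcal E_{k,b})=\mathbb E\big[\alpha_{s^*}\mathbf 1_{\mathcal B'_{s^*}}\big]\le2\eta+\mathbb E\sum_{s\in U}(\alpha_s-2\eta)_+\mathbf 1_{\mathcal B'_s}\le2\eta+\eta\,\mathbb E\kappa.$$

*Step 5: summation.* The differences in (5) telescope:
$$\sum_{k=1}^H(I_{\max\{k-K,0\}}-I_k)\le KI_0\le KH.$$
By (3),
$$\sum_{k,b}\Pr(\mathcal E_{k,b})\le h\eta H(2+K+K\ln\Delta)\le\eta K^2(1+\ln\Delta)H\le\delta H.\qquad∎$$

### C. The window problem

A *seed* is an array $\sigma=(\sigma[s,i])_{s\in S,\,1\le i\le K}$ of independent maps, where $\sigma[s,i]$ has the law of $\xi_{s,1}$.

**Definition 3.** The *window problem* for $(\mathcal U,u,\lambda)$ starts in $u_0=u$ and has $H$ steps. At step $j$, a policy chooses a successor $u_j$ in $\mathcal U$. It then sees a fresh seed $\sigma_j$ and pays $f_j=\hat g_j-\lambda\chi(u_j)$.

For $j<K$, set $\hat g_j=1$. For $j\ge K$, let $s$ be the TS state of $u_j$. For each time $t\in(t_j-K,t_j]$, let $k$ be the first step with $t_k\ge t$ and $s\in\mathrm{Vis}(u_k)$, and put $\zeta_t=\sigma_k[s,t_k-t+1]$. Then
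$$\hat g_j=\max_{x\in D_s}\ g_s\big(\zeta_{t_j}\circ\dots\circ\zeta_{t_j-K+1}(x)\big).$$
The minimum expected total cost is denoted by $W(\mathcal U,u,\lambda)$.

In this definition $j-K<k\le j$. Thus $f_j$ depends only on $j$, the last $K$ states and the last $K$ seeds.

**Proposition 3.**

(a) If $\lambda>V^*$, then $W(\mathcal U,u,\lambda)<K+\delta H$ for some $\mathcal U,u$.

(b) If $X(0)\sim\mu$, a strategy can execute any window policy by generating seeds from its sensor readings, in time polynomial in $N$ and $H$ per step. The run and the seeds have the same joint law as in the window problem, and $g_j\le\hat g_j$ for all $1\le j\le H$.

*Proof.* In the original system, define $\sigma_j[s,i]=\xi_{s,t_j-i+1}$ if $s\in\mathrm{Vis}(u_j)$ and $t_j-i+1>e_s(j-1)$. Fill all other entries with fresh independent maps. By (F), $\sigma_j$ is a seed independent of $(A_j,\sigma_1,\ldots,\sigma_{j-1})$. For these seeds, $\zeta_t=\xi_{s,t}$ in Definition 3. Hence $g_j\le\hat g_j$, with equality whenever $j\ge K$ and step $j$ is not unresolved.

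(a) Take $\mathcal U,u,x$ from Proposition 1 and an optimal Markov strategy. By Proposition 2, $\mathbb E\sum_jf_j<K+\delta H$. Each seed is independent of all moves and seeds before it. Backward induction therefore shows that this expectation is at least $W(\mathcal U,u,\lambda)$.

(b) The strategy cannot see the maps, but it can draw copies of them. It ignores its readings at step $0$. At step $j$, for each $s\in\mathrm{Vis}(u_j)$, it draws a trajectory of $X_s$ on $[e_s(j-1),t_j]$, conditioned on the values sensed at both ends. If $e_s(j-1)=0$, it draws a stationary trajectory conditioned on the final value only. The trajectory fixes one entry of each map on this interval. The other entries are drawn independently from their original laws.

This is the conditional law of the true maps given the readings. Given the earlier readings and either the true or the copied maps, the next readings have the same law. By induction on $j$, the copies have the same joint law with the readings and the run as the true maps. The strategy forms the seeds from the copies as above. Since $g_j$ is determined by the readings, $g_j\le\hat g_j$ still holds. All intervals have length at most $NH$, so the draws take polynomial time. ∎

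### D. Offline control

Fix $(\mathcal U,u,\lambda)$. The number of possible sequences of the last $K$ states at a given step is at most $\Omega=n\Delta^K$. There are too many seeds to enumerate, so we sample them. Let
$$B=(1+\lambda)H,\qquad p=\max\{2,\lceil\ln\Delta\rceil\},\qquad \ell^*=\lceil\log_2(\Omega B/\delta)\rceil,\qquad M_{\ell,k}=441\,p\,8^{\ell+4-k}.$$

For each $j\le H$, draw a *dictionary* of independent seeds $\sigma_j^i$, $1\le i\le M_{\ell^*,0}$. Let $z$ denote a history of states and seeds up to step $j$, and let $u'$ be a successor in $\mathcal U$ of its last state.

For the accuracy levels $\ell=0,\ldots,\ell^*$, put $W_H^\ell=0$. Define backwards in $j$, with $F^{-1}_{j+1}=0$,

$$
\begin{aligned}
F^k_{j+1}&=f_{j+1}+W^k_{j+1},\\
Q_j^\ell(z,u')&=\mathrm{clip}_j\sum_{k=0}^{\min\{\ell+4,\ell^*\}}\frac1{M_{\ell,k}}\sum_{i=1}^{M_{\ell,k}}\big(F^k_{j+1}-F^{k-1}_{j+1}\big)(z,u',\sigma^i_{j+1}),\\
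W_j^\ell(z)&=\min_{u'}Q_j^\ell(z,u').
\end{aligned}\tag{7}
$$

Here $\mathrm{clip}_j$ is the projection onto $[-\lambda(H-j),\,H-j]$. The *greedy policy* chooses a successor that minimizes $Q_j^{\ell^*}$.

**Proposition 4.** With probability at least $5/6$ over the dictionaries, the greedy policy has expected cost at most $W(\mathcal U,u,\lambda)+6\delta H$.

*Proof.* Let $\bar Q_j(z,u')=\mathbb E_\sigma F^{\ell^*}_{j+1}(z,u',\sigma)$, where $\sigma$ is a fresh seed and the dictionaries are fixed. This number lies in the clipping interval. We claim that for all fixed $z,u'$,
$$\|Q_j^\ell-\bar Q_j\|_p\le B2^{-\ell}/8,\qquad\|W_j^\ell-W_j^{\ell^*}\|_p\le B2^{-\ell},\tag{8}$$
where the norms are taken over the dictionaries.

The second bound is trivial for $j=H$. Assume it for $j+1$. Then $\|F^k_{j+1}-F^{k-1}_{j+1}\|_p\le3B2^{-k}$ for every $k$; for $k=0$ this follows from $|F^0_{j+1}|\le B$.

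Given the dictionaries after step $j+1$, the mean of the sum in (7) telescopes to $\mathbb E_\sigma F_{j+1}^{\min\{\ell+4,\ell^*\}}$. Its distance from $\bar Q_j$ is at most $B2^{-\ell-4}$ in norm.

For independent copies $\Xi_1,\ldots,\Xi_M$ of a variable $\Xi$, symmetrization and Khintchine's inequality give
$$\Big\|\frac1M\sum_i\Xi_i-\mathbb E\Xi\Big\|_p\le2\sqrt{p/M}\,\|\Xi\|_p.$$
Apply this conditionally to each inner sum of (7). The total fluctuation has norm at most
$$\sum_{k\le\ell+4}6B2^{-k}\sqrt{p/M_{\ell,k}}\le\frac6{21}B2^{-\ell-4}\sum_{i\ge0}2^{-i/2}\le B2^{-\ell-4}.$$

Clipping does not increase the error, so the first bound in (8) holds. Minimizing over at most $\Delta$ successors multiplies the bound by at most $\Delta^{1/p}\le e$. Comparing both $W_j^\ell$ and $W_j^{\ell^*}$ with $\min_{u'}\bar Q_j$ gives the second bound, since $2e/8<1$.

Now run any policy, possibly depending on the dictionaries, on fresh seeds. Write $z_j$ for its history. Telescoping gives
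$$\mathbb E\sum_{j=1}^H f_j=\mathbb E\,W_0^{\ell^*}+\sum_{j<H}\mathbb E\big[\bar Q_j(z_j,u_{j+1})-W_j^{\ell^*}(z_j)\big].\tag{9}$$

The seeds are independent of the dictionaries. The functions $Q^{\ell^*}_j$ and $\bar Q_j$ depend on the run $u_0\ldots u_{j+1}$ only through its last $K$ states. Summing (8) over these at most $\Omega$ possibilities gives $\mathbb E|Q_j^{\ell^*}-\bar Q_j|\le\delta/8$ along the run.

Each term of the sum on the right of (9) is thus at most $\delta/8$ for the greedy policy, and at least $-\delta/8$ for an optimal policy. So the excess cost of the greedy policy has mean at most $\delta H$ over the dictionaries. It is nonnegative, and Markov's inequality completes the proof. ∎

#### Complexity

A *call* is an evaluation of some $W_j^\ell$. Its result depends only on $j$, $\ell$, and the last $K$ states and seeds, and we compute each call once.

A call at level $\ell$ invokes level $k$ only with dictionary indices $i\le M_{\ell,k}$. Along at most $K$ nested calls these bounds telescope, so the product of the indices is at most
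$$\Pi=(441\cdot8^4p)^K\,8^{\ell^*}.$$
The number of $k$-tuples of positive integers with product at most $\Pi$ is at most $\Pi^2(\sum_ii^{-2})^k\le2^k\Pi^2$.

When we choose a move after a history $z$, the seeds of every call are a suffix of the seeds of $z$ followed by dictionary seeds. There are therefore at most $(H+1)(\ell^*+1)\Omega\,2^{K+1}\Pi^2$ distinct calls. Each uses $O(\Delta M_{\ell^*,0})$ operations and evaluations of $f_{j+1}$, on rationals of length polynomial in $N$, $H$ and $\ell^*$. The total time is $N^{O(1)}\Delta^{O(K)}$.

Calls at depth $K$ or more contain only dictionary seeds, and the pattern of calls does not depend on the actual seeds. We tabulate these calls offline, for all steps and all sequences of last states, within the same time bound. Online, the greedy policy looks $K$ steps ahead, takes its terminal cost from the table, and applies the first move.

Suppose finally that $\mathrm{Vis}(s)=S$ for all $s$. Then $f_j$ depends on the run only through $u_j$ and the last $K$ weights, each truncated at $K$. All of the above holds with $\Omega=nK^K$, and the time becomes $N^{O(1)}(K\log\Delta)^{O(K)}$.

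### E. Online control

A *candidate* is a triple $(\mathcal U,u,\lambda)$ in which $\lambda\in(0,n+1]$ is a multiple of $\delta$. We run the offline phase for every candidate. The strategy of a candidate walks to $u$ and then plays rounds of two phases.

1. It forgets all earlier readings and executes the greedy policy for $H$ steps, as in Proposition 3(b). Since $\mu>0$, this procedure is defined whatever the actual law of the penalties.
2. It walks inside $\mathcal U$ to an accepting state, goes around a simple cycle through that state until at least $R$ steps have been spent on the cycle, and returns to $u$. This takes at most $R'=R+3n$ steps.

Let $G$ and $\Lambda$ be the expected penalty and the expected number of surveillance visits in the first phase when it starts from the law $\mu$. We estimate them by simulating this phase. By Hoeffding's inequality, polynomially many simulations ensure that, with probability at least $5/6$, the estimates $\tilde G,\tilde\Lambda$ of all candidates have error at most $1$.

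The *score* of a candidate is $(\tilde G+2+R')/(\tilde\Lambda-1)$, or $\infty$ if $\tilde\Lambda\le1$. The algorithm returns the least score $\widehat V$ and the corresponding strategy $C$.

**Theorem 1.** Under the assumptions of Sec. III, $C$ is a randomized finite-memory strategy, and all its runs satisfy $\phi$. With probability at least $2/3$ over the offline computation,
$$V^*\le V(C)\le\widehat V\le(1+\varepsilon)V^*.$$
The offline computation and each online step take time $N^{O(1)}\Delta^{O(K)}$, where
$$K=O\Big(\tau d\log\frac{\tau d\log\Delta}{c\varepsilon}\Big).$$
If all states are always visible, they take time $N^{O(1)}(K\log\Delta)^{O(K)}$. All implied constants are absolute.

*Proof.* Every round stays in $\mathcal U$ and visits an accepting state, so $\phi$ holds. Only the current round is remembered. The time bounds follow from Sec. IV-D. Assume from now on that all estimates have error at most $1$.

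*Every score bounds the value of its strategy.* Group each second phase with the first phase after it, and condition on the past at the start of the group. The second phase is then a fixed walk of duration at least $R$. By (2) and (4), the law of the chains at its end is within total variation distance $1/H$ of $\mu$.

Hence the conditional expected penalty of the group is at most $G+1+R'$. The second phase contains a surveillance visit, so the conditional expected number of such visits is at least $(\Lambda-1)+1=\Lambda$. By the martingale strong law, the penalty per cycle has upper limit at most $(G+1+R')/\Lambda$ almost surely.

The penalty per cycle is uniformly bounded, since rounds have bounded length and each completes a cycle. The reverse Fatou lemma gives $V\le(G+1+R')/\Lambda$ for this strategy, and the right side is at most the score.

*Some score is small.* Put $x=\delta/c=\varepsilon/20$. Choose a multiple $\lambda$ of $\delta$ with $V^*<\lambda\le V^*+\delta\le(1+x)V^*$, and take $\mathcal U,u$ from Proposition 3(a). By Propositions 3(b) and 4, with probability at least $5/6$,
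$$G-\lambda\Lambda<K+7\delta H.$$
By (2), $G\ge cH$. Since $\lambda\le2n$, (4) gives $\lambda(\Lambda-2)\ge G-8\delta H>0$. The score of this candidate is therefore at most
$$\frac{G+3+R'}{\Lambda-2}\le\lambda\,\frac{G+\delta H}{G-8\delta H}\le\frac{(1+x)^2}{1-8x}\,V^*\le(1+\varepsilon)V^*.$$
The two failure probabilities add up to at most $1/3$. ∎

#### Complexity

Fix $d$, $c$ and $\tau$. For bounded $\Delta$ we have $K=O(\log(2/\varepsilon))$, so the time is polynomial in $N$ and $1/\varepsilon$. In general $\Delta\le N$, which gives $N^{O(\tau\log\log N)}$ for fixed $\varepsilon$ and $N^{O(\tau\log N)}$ for $\varepsilon=1/N$. With full visibility and fixed $\varepsilon$, we have $(K\log\Delta)^{O(K)}=2^{O((\log\log N)^2)}$, so the time is polynomial.

## V. Lower Bound

We use the *randomized Gap Exponential Time Hypothesis* [23], [24]. It asserts that there are constants $\alpha,\beta>0$ with the following property. For 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses, no bounded-error randomized algorithm running in time $O(2^{\alpha\nu})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses.

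The reduction rests on one effect. Among many groups of states, some group has low penalties in all its members, and one of these is likely to remain low for a long time. So what the system chooses to look at can matter for a period of order $\tau\log\log N$.

**Theorem 2.** Assume randomized Gap-ETH. There are constants $\varepsilon_0,\gamma>0$ such that the following holds for every fixed integer $\tau\ge2$. Consider instances satisfying (2) with this $\tau$, with $d=2$, $c=1/2$, visibility range $v=2$, and $\phi=\mathbf G\neg\mathit{bad}\wedge\mathbf{GF}\pi_{sur}$. No bounded-error randomized algorithm estimates $V^*$ on all these instances

(i) within a factor $1+\varepsilon_0$ in time $O(N^{\gamma\tau\log\log N})$, or

(ii) within a factor $1+1/N$ in time $O(N^{\gamma\tau\log N})$.

*Proof.* Take a formula with $\nu$ variables and $m\ge2$ clauses, with $\nu$ large. Put $\rho=1-1/\tau$, so that $\rho\ge1/2$ and $\rho^\tau\ge1/4$. We will choose integers $k,b\geq 1$ and a rational $a$ with
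$$0<a\le\tfrac1{16}\min\{1,b\rho^{10k}\}.\tag{10}$$
Set $q=a/b$ and $\Gamma=\lceil\nu q^{-b}\rceil$.

*The system.* Split the variables into $k$ blocks of size at most $\lceil\nu/k\rceil$. The states are as follows.

- The *base* is the initial state and the only surveillance state.
- *Layer* $i\le k$ has one state for each assignment to block $i$.
- *Stage* $j\le k$ has a *hub*, and one *gate* for each clause $e$. For each gate and each layer $i$, there are $\Gamma$ *groups* of type $(j,e,i)$. A group consists of an *entry* and $b$ *cells*.
- There is one further hub, numbered $k+1$.

Transitions of weight $2$ lead from the base to all of layer $1$, from all of each layer to all of the next, and from layer $k$ to hub $1$. In stage $j$, transitions of weight $2$ lead from the hub to its gates, from each gate to its entries, from each entry to its cells, and from each cell to hub $j+1$. Hub $k+1$ leads to the base with weight $\tau\lceil\nu+\log_2(|S|/a)\rceil$.

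Each assignment state of layer $i$ also has a transition of weight $1$ to its own extra state labeled $\mathit{bad}$. That state has a self-loop, and transitions of weight $1$ to the cells of all groups of type $(j,e,i)$ such that the assignment satisfies $e$. The formula forbids using these transitions, but they make those cells visible from the assignment state.

A run satisfying $\phi$ thus repeats a surveillance cycle of exactly $5k+2$ steps. In one cycle, a gate is seen only from its hub. A cell of type $(j,e,i)$ is seen only from layer $i$ and from its entry.

*The penalties.* A *$y$-chain* has the values low and high. In each time unit it keeps its value with probability $\rho$. Otherwise it is redrawn and becomes low with probability $y$. Its penalty is $1$ when high, and $1$ minus a *discount* when low. Gates are $(1/m)$-chains with discount $1/2$, and cells are $q$-chains. All other penalties equal $1$.

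Suppose the system arrives at an entry whose cells are independently low with probability $y$. By choosing a low cell whenever there is one, it lands on a low cell with the best possible probability
$$\psi(y)=\rho^2\big(1-(1-y)^b\big)+(1-\rho^2)q.$$

Let $t_{ij}\le10k$ be the travel time from layer $i$ to an entry of stage $j$. A cell seen low from layer $i$ is low at that later time with probability $y_{ij}=\rho^{t_{ij}}+(1-\rho^{t_{ij}})q$. Give cells of type $(j,e,i)$ the discount $a/\psi(y_{ij})$. By (10),
$$\psi(y_{ij})\ge\tfrac18\min\{1,b\rho^{10k}\}\ge2a,$$
so this discount is at most $1/2$. Both conditions in (2) hold with $c=1/2$.

*One cycle.* Assume first that the cycle starts with the chains in law $\mu$, independently of the history. Given the readings made before arriving at an entry, the best expected discount from its group is:

- exactly $a$ if all its cells were seen low;
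- at most $a$ in every case, by monotonicity;
- at most $\psi(q)/2\le bq/2=a/2$ if its cells were not seen.

At a hub, the gates are low independently with probability $1/m$, and independently of all earlier readings in the cycle. Let $\theta_e$ be the expected discount of gate $e$ given its reading, and let $\theta^*=\mathbb E\max_e\theta_e$. The value $\theta_e$ of a low gate exceeds that of a high gate by $\rho^2/2\ge a$.

Suppose the formula is satisfiable. The system follows a satisfying assignment and takes a best gate in each stage. It has seen at least $\Gamma$ groups behind that gate. One of them was entirely low, except with probability at most $(1-q^b)^\Gamma\le e^{-\nu}$. The expected total discount is at least $k(\theta^*+a-ae^{-\nu})$.

Suppose instead that every assignment violates at least $\beta m$ clauses. However the system chooses its assignment, it has seen no cell behind the gate of a violated clause. In each stage, with probability at least $\beta(1-1/m)^{m-1}\ge\beta/3$, exactly one gate is low and its clause is violated. In that case the conditional expected discount of the stage is at most $\max_e\theta_e+a/2$. In all cases it is at most $\max_e\theta_e+a$. The expected total discount is therefore at most $k(\theta^*+a-a\beta/6)$.

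*The gap.* After the long transition to the base, the conditional law of the chains is within total variation distance $a2^{-\nu}$ of $\mu$. The total discount of a cycle lies in $[0,k]$, so the two bounds above hold in every later cycle up to $ka2^{-\nu}$. The number of cycles completed in a given number of steps is deterministic.

For large $\nu$, the resulting computable bounds on $V^*$ in the two cases differ by at least $ka\beta/7$. Since $V^*\le5k+2\le7k$, an estimate within a factor $1+a\beta/100$ distinguishes the cases.

*Parameters.* The instance is built in time polynomial in $N$. For the choices below and large $\nu$,
$$\log N=O\big(\nu/k+b\log(b/a)+\log\nu\big),$$
with an absolute implied constant.

For (i), take $b=\lceil\sqrt\nu\rceil$, $k=\lfloor(\tau\log_2\nu)/40\rfloor$ and $a=1/16$. Then $\rho^{10k}\ge2^{-20k/\tau}\ge\nu^{-1/2}$, so (10) holds. Moreover $\log N=O(\nu/(\tau\log\nu))$, and hence $N^{\gamma\tau\log\log N}=2^{O(\gamma\nu)}$. Put $\varepsilon_0=\beta/1600$.

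For (ii), take $b=1$, $k=\lceil\sqrt{\tau\nu}\rceil$ and $a=2^{-\lceil20k/\tau\rceil-4}$. Again (10) holds. Since $N\ge\Gamma\ge\nu/a$, we have $1/N\le a\beta/100$ for large $\nu$. Moreover $\log N=O(\sqrt{\nu/\tau})$, and hence $N^{\gamma\tau\log N}=2^{O(\gamma\nu)}$.

In both cases the reduction takes time $2^{o(\nu)}$. A sufficiently small $\gamma$, independent of $\tau$, contradicts the hypothesis. ∎

## VI. Discussion

Theorem 1 compares its strategy with all sensing strategies, including randomized and infinite-memory ones. The visibility sets enter the running time only through the description length. The automaton is part of $N$, so the bounds are polynomial in its size, although that size can be doubly exponential in the length of the formula.

The proof uses independence of the chains and exact sensing. We make no claim for noisy readings, for penalties that interact across states, or for the exact optimum. The constant $c$ serves only to turn an additive error per step into a relative error per cycle.

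Theorem 2 is conditional. Its instances have large out-degree and chains with a rare value whose probability depends on the instance. For the penalties of [1] with fixed parameters, the factor $\log\log N$ disappears, as we now show.

## VII. Case Study

In [1], a penalty takes the values $0,1/r,\ldots,1$. Below $1$, it rises by $1/r$ in each time unit. At $1$, it stays with probability $p(s)$ and otherwise drops to $0$. A state with $p(s)=1$ has constant penalty from time $r$ on, and we treat it as a chain with one value.

Sensing can change the value greatly in this model. Take a complete graph with unit weights, $v=1$ and $p(s)=1/2$, in which every state is a surveillance state. A strategy that ignores the sensor pays the stationary mean, which is at least $1/2$. A strategy that moves to a state of current penalty $0$ whenever there is one has a value tending to $1/r$ as $|S|$ grows.

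**Proposition 5.** Fix $r$ and $p_0>0$, and assume $p(s)\ge p_0$ for all $s$. For every TS and every visibility range, Problem 1 can be solved with probability at least $2/3$ in time $N^{O(1)}\Delta^{O(\log(2/\varepsilon))}$.

*Proof.* From any value, the chain reaches $1$ within $r$ time units. It can wait there and then drop at the right moment. Since $\mu_s(y)\le1-p(s)$ for $y<1$, this gives $P_s^{2r}(x,y)\ge p_0^{2r}\mu_s(y)$. So (2) holds with $\tau=2r\lceil p_0^{-2r}\rceil$ and $c=\min\{p_0,1/r\}$.

Condition (3) was needed only for Proposition 2 and for $K\ge\max\{\tau,\ln(1/\delta)\}$. We replace it by
$$K=2r\big\lceil p_0^{-2r}\ln((r+1)/\delta)\big\rceil,$$
which satisfies the latter inequality, and prove the conclusion of Proposition 2 directly.

Condition on the trajectories of all chains. This fixes the run of a Markov strategy. The entries of the maps not used by these trajectories keep their independent laws. Consider a step $j\ge K$ that visits $s$, and follow a value $x$ under the maps from time $t_j-K$. Until it meets $X_s$, it moves as an independent copy of the chain.

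In any period of $2r$ time units, such a copy climbs to $1$ and stays there until the end with probability at least $p_0^{2r}$. The trajectory $X_s$ equals $1$ at one of the last $r+1$ times of the period, so in that case they meet. A union bound over $x$ shows that step $j$ is unresolved with probability at most $(r+1)(1-p_0^{2r})^{K/(2r)}\le\delta$. The rest of the proof of Theorem 1 is unchanged. ∎

The package delivery example of [1] has $r=5$, a fixed formula, and a grid with eight neighbors per cell. On such grids, with $p_0$ fixed, the algorithm is polynomial in the size of the instance and in $1/\varepsilon$ for every visibility range. The exponent of $1/\varepsilon$ given by our analysis is large, and we have not implemented the algorithm.
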